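\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{prob}{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\Ren}{\mathsf{R}}
\newcommand{\law}{\operatorname{law}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Bounded Gaussian Resampling Is Optimal on Average,\\
up to a Universal Constant, for Concentrated\\
Differential Privacy on Convex Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Bounded Gaussian mechanisms keep private answers inside the set of valid
answers. We ask how much accuracy could be gained by using that set in any other way.
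Let a query of known $\ell_2$-sensitivity take values in a convex set, and let its true
value have a uniform or any other log-concave density there. Consider all mechanisms that
act on this value and satisfy $\rho$-zero-concentrated differential privacy, where
$\rho\le1$. We prove that adding Gaussian noise and then resampling from the posterior,
which is a bounded Gaussian in the uniform case, is optimal among them for every even
convex loss at once, up to rescaling the error by a universal constant. In particular, the
expected error is optimal in every norm, within a factor that does not depend on the
dimension, the domain or the norm. For uniform inputs on a box, the bounded Gaussian
mechanism of Chen and Hale, calibrated to concentrated privacy, has the same property.
If no side of the box is shorter than the noise scale, a recentered version on a widened
box has it in the worst case.
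\end{abstract}

\section*{Introduction}

The valid answers to a numerical query often form a convex set. Ages lie in an interval,
proportions lie in a simplex, and covariance matrices are positive semidefinite. Gaussian
noise ignores such constraints, and projecting its output piles probability onto the
boundary. Holohan et al.~\cite{Holohan} therefore studied Laplace noise conditioned on an
interval, and Chen and Hale~\cite{ChenHale} studied Gaussian noise conditioned on a box.
The latter work calibrates the noise to the $\ell_2$-sensitivity, improves on an earlier
calibration, and proposes denoising as a next step. Hu et al.~\cite{Hu} later showed that
this conditioning costs nothing in R\'enyi privacy.

These results compare particular mechanisms with one another. They leave open how accurate
a mechanism that knows the domain can be. Such a mechanism may be biased, may correlate its
coordinates, may adapt its noise to nearby faces of the domain, and may be designed for the
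one loss function that a user cares about. In high dimension, any of these freedoms could
conceivably be worth an unbounded factor.

We show that, on average, they are together worth only a constant. Let the true answer $X$
be uniform on a convex body $D\subset\R^m$. Let $M_R$ add the Gaussian noise required for
$\rho$-zero-concentrated differential privacy (zCDP), with $\rho\le1$, and then draw its
output from the bounded Gaussian on $D$ centered at the noisy value. Our main result,
Theorem~\ref{thm:main}, states that
\begin{equation}\label{eq:intro}
 \E f\Big(\frac{M_R(X)-X}{C}\Big)\le \E f\big(M(X)-X\big)
\end{equation}
for every $\rho$-zCDP mechanism $M$ on $D$ and every even convex function $f$, where $C$ is
universal. The same holds for every log-concave prior if one resamples from its posterior.
Thus a single Gaussian release serves all users with log-concave beliefs and even convex
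losses. Theorem~\ref{thm:box} transfers \eqref{eq:intro} to the mechanism
of~\cite{ChenHale} on boxes, and gives a worst-case version for boxes that are not too
narrow. Our value of $C$ is very large in general. It drops to $24$ against competitors
that, like the Gaussian mechanism, are proportionally more private for closer inputs.
All optimality claims concern zCDP, and none is made for pure or approximate privacy.

Earlier optimality results restrict the competitors, the loss or the dimension. For one
count under pure privacy, the geometric mechanism can be post-processed optimally for every
prior and monotone loss~\cite{GRS}, but no exact analogue exists for several
counts~\cite{BrennerNissim}. Balle and Wang~\cite{BalleWang} study how best to denoise a
given Gaussian release. Nikolov and Tang~\cite{NikolovTang} allow general sensitivity sets
and prove that Gaussian noise is nearly optimal among unbiased mechanisms for $\ell_p$
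errors with $p\ge2$, up to a factor of order $\sqrt{\min\{p,\log 2m\}}$ under zCDP. Wei et
al.~\cite{Wei} prove asymptotic optimality among additive noises for mean squared error
under approximate privacy.

The closest result is due to Pathak and Zhivotovskiy~\cite{PZ}. If the relative entropy
between translates of a random vector is bounded by the squared shift, then, by their
theorem, the vector is at least as large as a Gaussian in every norm, up to a constant.
This covers additive noise on all of $\R^m$. On a bounded domain that conclusion is false,
and the benchmark is a law that depends on the domain and typically has dependent
coordinates. We borrow from this line of work the use of correlations with a random index
of prescribed law, which goes back to Fernique (see~\cite{vanHandel}), together with
information constraints and posterior resampling of the index~\cite{Liu,Zadik,PZ,LiuZadik}.
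Information-constrained transport also appears in~\cite{BaiWuOzgur}. Our main step combines
these ideas with McCann's displacement convexity~\cite{McCann}. The strong convexity of a
posterior pays for the privacy cost of moving the input of a mechanism. This gives an
inequality that telescopes over all levels of information, so no logarithm of the dimension
is lost.

\textbf{Notation.} We write $|\cdot|$ for the Euclidean norm, $Z$ for a standard Gaussian
vector, and $\phi,\Phi$ for the standard normal density and distribution function. Relative
entropy is $\KL$, and $\Ren_\alpha$ is the R\'enyi divergence of order $\alpha$.
For integrable random vectors, $U\preceq V$ means that $\E f(U)\le\E f(V)$ for all convex
$f:\R^m\to\R$. A \emph{loss} is an even convex function $f:\R^m\to\R$.

\section{Preliminaries and Problem Statement}

We first fix the privacy model and list the known facts that we use.

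\subsection{Differential Privacy Background}

Let $D\subseteq\R^m$ be a closed convex set with nonempty interior. Domains with equality
constraints are covered by working in their affine hull. A query $Q$ maps databases into
$D$, and its values on adjacent databases differ by at most $\Delta Q$ in Euclidean norm.
As in~\cite{ChenHale}, a mechanism sees the database only through the value of the query.

\begin{defi}[Concentrated Privacy~\cite{BunSteinke}]\label{def:zcdp}
A \emph{mechanism} $M$ is a Markov kernel from $D$ to $\R^m$. It is \emph{$\rho$-zCDP} if
$\Ren_\alpha(M(x)\|M(x'))\le\rho\alpha$ for all $\alpha>1$ and all $x,x'\in D$ with
$|x-x'|\le\Delta Q$. Throughout, $0<\rho\le1$ and
\[
 \sigma=\Delta Q/\sqrt{2\rho}.
\]
We call $M$ \emph{private at all scales} if
$\Ren_\alpha(M(x)\|M(x'))\le\alpha|x-x'|^2/(2\sigma^2)$ for all $\alpha>1$ and all
$x,x'\in D$.
\end{defi}

The first condition says that $M\circ Q$ is private for every query into $D$ with the given
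sensitivity. The second is stronger, and the Gaussian mechanism $x\mapsto x+\sigma Z$
satisfies it.

Group privacy~\cite{BunSteinke} bounds $\Ren_\alpha$ by $k^2\rho\alpha$ for inputs joined by
$k$ adjacent steps. Since $D$ is convex, we may take $k\le|x-x'|/\Delta Q+1$. Therefore
\begin{equation}\label{eq:AB}
 \Ren_2\big(M(x)\|M(x')\big)\le A\,\frac{|x-x'|^2}{\sigma^2}+B
 \qquad\text{for all }x,x'\in D,
\end{equation}
with $(A,B)=(2,4)$ if $M$ is $\rho$-zCDP. If $M$ is private at all scales, then
\eqref{eq:AB} holds with $(A,B)=(1,0)$. Our lower bounds use nothing else about $M$.

\subsection{Log-Concave Priors}

A \emph{log-concave prior} is a probability measure on $D$ with density $e^{-\psi}$, where
$\psi:\R^m\to\R\cup\{+\infty\}$ is convex. The uniform law on a bounded $D$ is an example.
The prior is \emph{$\sigma$-strongly log-concave} if $\psi(x)-|x|^2/(2\sigma^2)$ is convex.

\begin{thm}[Displacement Convexity~\cite{McCann}]\label{thm:mccann}
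Let $\mu$ be $\sigma$-strongly log-concave, and let $\nu_1,\nu_2$ have finite relative
entropy with respect to $\mu$. Let $(X_1,X_2)$ be their optimal coupling for the quadratic
cost. For $\lambda\in[0,1]$, the point $X_\lambda=\lambda X_1+(1-\lambda)X_2$ satisfies
\[
 \KL(\law X_\lambda\|\mu)\le\lambda\KL(\nu_1\|\mu)+(1-\lambda)\KL(\nu_2\|\mu)
 -\frac{\lambda(1-\lambda)}{2\sigma^2}\,\E|X_1-X_2|^2 .
\]
\end{thm}

We also use the Donsker--Varadhan inequality
\begin{equation}\label{eq:DV}
 \E_\nu F\le\KL(\nu\|\mu)+\ln\E_\mu e^F .
\end{equation}
Finally, a real log-concave variable $U$ with mean $0$ and variance $1$ has density at most
$1$, and $\Prob[|U|>s]\le e^{1-s}$ for $s\ge0$~\cite[Section 5]{LovaszVempala}.

\subsection{Problem Statement}

\begin{prob}[Convex domains]\label{prob:convex}
Given a convex domain and a log-concave prior, find a $\rho$-zCDP mechanism with outputs in
the domain whose average loss is optimal for all losses simultaneously, up to a universal
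rescaling of the error.
\end{prob}

\begin{prob}[Boxes]\label{prob:box}
Decide whether the bounded Gaussian mechanism of~\cite{ChenHale} has this property for the
uniform prior on a box, and find a worst-case counterpart.
\end{prob}

Section~\ref{sec:strong} proves the lower bound behind both answers.
Problems~\ref{prob:convex} and~\ref{prob:box} are then treated in Sections~\ref{sec:convex}
and~\ref{sec:box}.

\section{Lower Bound for Strongly Log-Concave Priors}\label{sec:strong}

In this section $\mu$ is a $\sigma$-strongly log-concave prior and $M$ is $\rho$-zCDP. Let
$P$ be the joint law of $X\sim\mu$ and the output $O=M(X)$. Put
\[
 \bar x=\E X,\qquad g(O)=\E[X\mid O],\qquad W=X-g(O).
\]
We will show that the uncertainty $W$ left after the release is comparable to the
uncertainty $X-\bar x$ before it. The two are compared through the following functions.

\begin{defi}[Correlation Profiles]\label{def:profile}
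Let $\pi$ be a finitely supported law on $\R^m$ and let $r\in[0,\infty]$. Define
\[
 \Gamma_X(r)=\sup\E\ip{T}{X-\bar x},\qquad \Gamma_W(r)=\sup\E\ip{T}{X-g(O)} .
\]
The first supremum is over couplings of $T\sim\pi$ with $X\sim\mu$ such that
$\KL(\law(X\mid T=t)\|\mu)\le r$ for every atom $t$ of $\pi$. The second is over couplings
of $T\sim\pi$ with $(X,O)\sim P$ such that $\KL(\law(X,O\mid T=t)\|P)\le r$ for every
atom $t$.
\end{defi}

Both profiles are finite, nonnegative and nondecreasing. Conditioning on $T=t$ multiplies
densities by at most $1/\pi(t)$, so both equal their values at $\infty$ once
$r\ge\max_t\ln(1/\pi(t))$.

\subsection{Preliminary Results}

The first lemma moves the input a fraction $\lambda$ of the way towards a prescribed law and
leaves the output unchanged. The relative entropy of the prescribed law is charged only at
the rate $\lambda$.

\begin{lem}\label{lem:move}
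Assume \eqref{eq:AB} and let $\lambda=1/(2A+1)$. Let $\KL(\nu\|\mu)$ and $\KL(\beta\|P)$ be
finite. There is a coupling of $X_1\sim\nu$ and $(X_2,O)\sim\beta$ for which
$X_\lambda=\lambda X_1+(1-\lambda)X_2$ satisfies
\[
 \KL\big(\law(X_\lambda,O)\,\big\|\,P\big)\le\lambda\KL(\nu\|\mu)+2\KL(\beta\|P)+B .
\]
\end{lem}
\begin{proof} See Appendix~\ref{app:move}. \end{proof}

The pair $(X_\lambda,O)$ determines a weighted sum of the two quantities that we want to
compare. Indeed, the function $h(y,o)=\big(y-(1-\lambda)g(o)\big)/\lambda-\bar x$ satisfies
\begin{equation}\label{eq:h}
 h(X_\lambda,O)=(X_1-\bar x)+2A\,\big(X_2-g(O)\big).
\end{equation}
This lets us bound each increment of $\Gamma_X$ by an increment of $\Gamma_W$.

\begin{lem}\label{lem:halve}
For every $\pi$ and every finite $r\ge64$,
\[
 \big(1-e^{-r/10}\big)\big[\Gamma_X(r)+4\Gamma_W(r/16)\big]\le\Gamma_X(r/2)+4\Gamma_W(r/2).
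\]
\end{lem}
\begin{proof} See Appendix~\ref{app:halve}. \end{proof}

The term $B$ stops this argument at a constant level of information. What remains is a
one-dimensional matter.

\begin{lem}\label{lem:base}
For every $\pi$, we have $\Gamma_X(32)\le2144\,e^{16}\,\Gamma_W(\infty)$.
\end{lem}
\begin{proof} See Appendix~\ref{app:base}. \end{proof}

\subsection{Main Result for Strongly Log-Concave Priors}

\begin{thm}\label{thm:strong}
Let $\rho\le1$, let $X$ have a $\sigma$-strongly log-concave prior on $D$, and let $M$ be
$\rho$-zCDP. Then
\[
 X-\E X\ \preceq\ C_0\big(X-\E[X\mid M(X)]\big),
\]
where $C_0=2\cdot10^{10}$. If $M$ is private at all scales, this holds with $C_0=6$.
\end{thm}
\begin{proof} See Appendix~\ref{app:strong}. \end{proof}

\section{Bounded Gaussian Resampling on Convex Domains}\label{sec:convex}

For a log-concave prior $\mu$ on $D$ and $y\in\R^m$, define the probability measure
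\[
 \mu_y(dx)\ \propto\ \exp\Big(-\frac{|x-y|^2}{2\sigma^2}\Big)\,\mu(dx).
\]
When $\mu$ is uniform, $\mu_y$ is the bounded Gaussian on $D$ with center $y$.

\begin{defi}[Resampling Mechanism]
On input $x\in D$, the mechanism $M_R$ computes $Y=x+\sigma Z$ and outputs a sample from
$\mu_Y$.
\end{defi}

This kernel is one step of the proximal sampler~\cite{LeeShenTian}. It post-processes the
Gaussian mechanism, so it is private at all scales even if $\mu_Y$ is sampled only
approximately. Its outputs lie in $D$ and fall on the boundary with probability zero. If
$X\sim\mu$, then also $M_R(X)\sim\mu$.

\subsection{Main Result}

\begin{thm}\label{thm:main}
Let $\rho\le1$ and let $X$ have a log-concave prior on a convex domain $D\subseteq\R^m$.
For every $\rho$-zCDP mechanism $M$ and every loss $f$,
\[
 \E f\Big(\frac{M_R(X)-X}{4C_0}\Big)\le\E f\big(M(X)-X\big),
\]
with $C_0$ as in Theorem~\ref{thm:strong}. In particular, for every norm and every $p\ge1$,
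\[
 \big(\E\|M_R(X)-X\|^p\big)^{1/p}\le4C_0\,\big(\E\|M(X)-X\|^p\big)^{1/p}.
\]
If the mean of $\mu_Y$ is released in place of a sample, $4C_0$ improves to $2C_0$.
\end{thm}

\begin{proof}
Let $O=M(X)$ and $Y=X+\sigma Z$, with $Z$ independent of $(X,O)$. Given $Y=y$, the input has
the $\sigma$-strongly log-concave law $\mu_y$, and $O$ is still obtained by applying $M$ to
it. Put $\xi=X-\E[X\mid Y]$ and $W=X-\E[X\mid O,Y]$. Theorem~\ref{thm:strong}, applied
conditionally on $Y$, gives
\[
 \E f\big(\xi/(2C_0)\big)\le\E f(W/2).
\]
Now write $W=(X-O)+(O-\E[X\mid O,Y])$. Convexity, evenness and the conditional Jensen
inequality give
\[
 \E f(W/2)\le\tfrac12\E f(X-O)+\tfrac12\E f\big(O-\E[X\mid O,Y]\big)\le\E f(O-X).
\]
The mean of $\mu_Y$ has error $-\xi$, so the last assertion follows. The error of $M_R$ is
$\xi'-\xi$, where $\xi'=M_R(X)-\E[X\mid Y]$ has the same law as $\xi$. Hence
$\E f((\xi'-\xi)/(4C_0))\le\E f(\xi/(2C_0))$.
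\end{proof}

\section{Bounded Gaussian Mechanisms on Boxes}\label{sec:box}

Let $D=[a_1,b_1]\times\dots\times[a_m,b_m]$. For an interval $I$, write $N_I(\theta,\kappa)$
for the normal law with mean $\theta$ and variance $\kappa^2$, conditioned on $I$.

\begin{defi}[Box Mechanisms]\label{def:box}
Both mechanisms below draw their coordinates independently.
\begin{enumerate}
\item The bounded Gaussian mechanism $M_B$ draws coordinate $i$ from
$N_{[a_i,b_i]}(x_i,\sigma)$.
\item The recentered mechanism $M_C$ draws it from
$N_{[a_i-\kappa,\,b_i+\kappa]}(\theta_i,\kappa)$, where $\kappa=12\sigma$ and $\theta_i$ is
chosen so that this law has mean $x_i$.
\end{enumerate}
\end{defi}

Thus $M_B$ is the mechanism of~\cite{ChenHale}, with $\sigma$ taken from
Definition~\ref{def:zcdp} and not from their calibration for pure privacy.

\subsection{Preliminary Results}

The first lemma is due to Hu et al.~\cite[Theorem 4.9]{Hu}.

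\begin{lem}\label{lem:trunc}
For every bounded interval $I$ and $\alpha>1$,
$\Ren_\alpha\big(N_I(\theta,\kappa)\|N_I(\theta',\kappa)\big)\le
\alpha(\theta-\theta')^2/(2\kappa^2)$.
\end{lem}

\begin{lem}\label{lem:density}
Let $U$ and $V$ each have independent centered coordinates, and suppose that
$\law U_i\le K\law V_i$ as measures for all $i$, where $K>1$. Then $U/K\preceq V$.
\end{lem}
\begin{proof}
The law of $V_i$ is a mixture of $\law U_i$, with weight $1/K$, and another centered law.
For convex $f:\R\to\R$, this gives
$\E f(V_i)\ge K^{-1}\E f(U_i)+(1-K^{-1})f(0)\ge\E f(U_i/K)$.
Now replace the coordinates one at a time.
\end{proof}

\subsection{Main Results}

\begin{thm}\label{thm:box}
There is a universal constant $C$ with the following property. Let $\rho\le1$, let $M$ be a
$\rho$-zCDP mechanism on a box $D$, and let $f$ be a loss.
\begin{enumerate}
\item The mechanism $M_B$ is $\rho$-zCDP, and for $X$ uniform on $D$,
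\[
 \E f\Big(\frac{M_B(X)-X}{C}\Big)\le\E f\big(M(X)-X\big).
\]
\item The mechanism $M_C$ is well defined, unbiased and $\rho$-zCDP. If $b_i-a_i\ge\sigma$
for all $i$, then
\[
 \sup_{x\in D}\E f\Big(\frac{M_C(x)-x}{C}\Big)\le\sup_{x\in D}\E f\big(M(x)-x\big).
\]
\end{enumerate}
\end{thm}
\begin{proof} See Appendix~\ref{app:box}. \end{proof}

\section{Examples}

Three examples show what cannot be removed from Theorem~\ref{thm:main}.

\emph{Projection and direct truncation can lose a factor $\sqrt m$.}
Let $D=[0,\infty)^m$, let $X$ have independent standard exponential coordinates, fix
$\sigma$, and take $f(w)=|\sum_iw_i|/\sqrt m$. Projecting $X+\sigma Z$ onto $D$ gives each
coordinate the same positive mean error, and so does conditioning $x+\sigma Z$ on $D$. Both
methods therefore have expected loss at least of order $\sqrt m$. The coordinate errors of
$M_R$ are independent and centered with variance at most $2\sigma^2$, so its expected loss
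is at most $\sqrt2\,\sigma$.

\emph{The theorem fails for general priors.}
Let $X=J\cdot(s,LU)\in\R\times\R^{m-1}$, where $J$ is a fair bit and $U$ is an independent
uniform unit vector. Take $f(w)=|w_1|$. A $\rho$-zCDP mechanism can add $N(0,\sigma^2)$
noise to the norm of the last $m-1$ coordinates, guess $J$ by comparison with $L/2$, and
attain expected loss $s\,\Phi(-L/(2\sigma))$. For fixed $L$, however, the laws of
$X+\sigma Z$ given $J=1$ and $J=0$ have $\chi^2$-divergence
$\E\exp\big((s^2+L^2\ip{U}{U'})/\sigma^2\big)-1$, where $U'$ is an independent copy of $U$.
This tends to $0$ as $s\to0$ and $m\to\infty$. Every post-processing of the Gaussian
mechanism then has expected loss at least $(1/2-o(1))s$, and the ratio is unbounded in $L$.

\emph{Some upper bound on $\rho$ is needed.}
For $m=1$, the staircase mechanism with $\epsilon=\rho$ is $\rho$-zCDP and has mean absolute
error $\Delta Q\,e^{\rho/2}/(e^\rho-1)$~\cite{GengViswanath}. For the uniform prior on a
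long interval, $M_R$ has error of order $\Delta Q/\sqrt\rho$. The ratio is unbounded as
$\rho\to\infty$.

\section{Conclusion}

Under zCDP with $\rho\le1$ and Euclidean sensitivity, a convex domain and a log-concave
prior on it can be exploited entirely after the noise is added, at the price of a universal
constant. One resampling step achieves this for all even convex losses together. On a box,
the original bounded Gaussian mechanism does as well for uniform inputs. The best constant,
worst-case optimality on general convex bodies, and the corresponding question for
$(\epsilon,\delta)$-privacy are not settled here.

\appendix

\section{Proof of Lemma~\ref{lem:move}}\label{app:move}

Let $\nu_2$ be the first marginal of $\beta$, and let $\beta_x$ be the conditional law of the
output given the input $x$. By the chain rule, $\KL(\beta\|P)=k_1+k_2$, where
\[
 k_1=\KL(\nu_2\|\mu),\qquad k_2=\int\KL\big(\beta_x\|M(x)\big)\,\nu_2(dx).
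\]
Couple $X_1\sim\nu$ and $X_2\sim\nu_2$ as in Theorem~\ref{thm:mccann}, and then draw $O$ from
$\beta_{X_2}$. The quantity $w=\E|X_1-X_2|^2/\sigma^2$ is finite by \eqref{eq:DV}, because
$\mu$ has subgaussian tails. Since $D$ is convex, $X_\lambda\in D$. The chain rule and the
convexity of relative entropy give
\begin{equation}\label{eq:chain}
 \KL\big(\law(X_\lambda,O)\|P\big)\le\KL(\law X_\lambda\|\mu)
 +\E\,\KL\big(\beta_{X_2}\|M(X_\lambda)\big).
\end{equation}
By Theorem~\ref{thm:mccann}, the first term is at most
$\lambda\KL(\nu\|\mu)+(1-\lambda)k_1-\lambda(1-\lambda)w/2$.

For laws $q\ll p\ll p'$, applying \eqref{eq:DV} with $F=\ln(dp/dp')$ gives
\[
 \KL(q\|p')=\KL(q\|p)+\E_qF\le2\KL(q\|p)+\Ren_2(p\|p').
\]
Take $q=\beta_{X_2}$, $p=M(X_2)$ and $p'=M(X_\lambda)$, and note that
$X_\lambda-X_2=\lambda(X_1-X_2)$. By \eqref{eq:AB}, the second term of \eqref{eq:chain} is
at most $2k_2+A\lambda^2w+B$.

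Our choice of $\lambda$ gives $A\lambda^2=\lambda(1-\lambda)/2$, so the two multiples of $w$
cancel. The lemma follows from $(1-\lambda)k_1+2k_2\le2\KL(\beta\|P)$.

\section{Proof of Lemma~\ref{lem:halve}}\label{app:halve}

Here $(A,B)=(2,4)$ and $\lambda=1/5$. Put $\eta=e^{-r/10}$. Take a coupling admissible for
$\Gamma_X(r)$, with conditional laws $\nu_t$ and correlation $c_X$. Take also one admissible
for $\Gamma_W(r/16)$, with conditional laws $\beta_t$ and correlation $c_W$.

\emph{Step 1: Merging the couplings.}
Draw $T\sim\pi$. Given $T=t$, generate $(X_1,X_2,O)$ as follows. With probability $1-\eta$,
use the coupling of Lemma~\ref{lem:move} for $\nu_t$ and $\beta_t$. With probability $\eta$,
draw $(X_2,O)\sim P$ and set $X_1=X_2$. Unconditionally, $X_1\sim\mu$ and $(X_2,O)\sim P$.
Let $S=(X_\lambda,O)$. Identity \eqref{eq:h} holds in both cases, and in the second case
$h(S)$ is centered and independent of $T$. Hence
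\begin{equation}\label{eq:corr}
 \E\ip{T}{h(S)}=(1-\eta)(c_X+4c_W).
\end{equation}

\emph{Step 2: Bounding the information in $S$.}
Let $q_t$ be the law of $S$ given $T=t$, and let $q$ be its unconditional law.
Lemma~\ref{lem:move} and convexity give $\KL(q_t\|P)\le r/5+r/8+4$. The second case of the
construction ensures that $q\ge\eta P$. Since $r\ge64$, for every atom $t$ we have
\begin{equation}\label{eq:info}
 \KL(q_t\|q)\le\KL(q_t\|P)+\ln\frac1\eta\le\frac r5+\frac r8+4+\frac r{10}\le\frac r2 .
\end{equation}

\emph{Step 3: Resampling the index.}
Draw $T'$ from the conditional law of $T$ given $S$, independently of all other variables
given $S$. Then $(T',S)$ has the same law as $(T,S)$. Consider the kernel that gives the law
of $(X_1,X_2,O)$ conditionally on $S$. It maps $q_t$ to the law of this triple given $T'=t$,
and it maps $q$ to the unconditional law. By \eqref{eq:info} and data processing, $(T',X_1)$
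is admissible for $\Gamma_X(r/2)$, and $(T',X_2,O)$ is admissible for $\Gamma_W(r/2)$.
Using \eqref{eq:corr} and \eqref{eq:h},
\begin{align*}
 (1-\eta)(c_X+4c_W)=\E\ip{T'}{h(S)}
 &=\E\ip{T'}{X_1-\bar x}+4\,\E\ip{T'}{X_2-g(O)}\\
 &\le\Gamma_X(r/2)+4\Gamma_W(r/2).
\end{align*}
Taking the supremum over the two initial couplings proves the lemma.

\section{Proof of Lemma~\ref{lem:base}}\label{app:base}

Let $\|u\|_\mu$ be the standard deviation of $\ip{u}{X}$, and put $W_u=\ip{u}{W}$. Let
$T_1,T_2$ be independent with law $\pi$, and set $d_\pi=\E\|T_1-T_2\|_\mu$.

\emph{Step 1: $\Gamma_X(32)\le67\,d_\pi$.}
If $\|u\|_\mu=1$, then $U=\ip{u}{X-\bar x}$ is log-concave with mean $0$ and variance $1$.
Integrating its tail bound gives $\E e^{|U|/2}\le2\sqrt e$. If $\KL(\nu\|\mu)\le32$, then
\eqref{eq:DV} gives $\E_\nu U\le2(32+\ln(2\sqrt e))\le67$. Thus, for any admissible coupling
and any fixed $t_0$,
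\[
 \E\ip{T}{X-\bar x}=\E\ip{T-t_0}{X-\bar x}\le67\,\E\|T-t_0\|_\mu .
\]
Average this over $t_0\sim\pi$.

\emph{Step 2: $\E|W_u|\ge e^{-16}\|u\|_\mu/8$.}
We may assume $\|u\|_\mu=1$. Put $\delta=e^{-8}$. It suffices to prove that
$\Prob[|W_u|>\delta/8]>\delta$, so suppose otherwise. Choose $z$ with $\Prob[U\ge z]=\delta$,
and let $\nu$ be $\mu$ conditioned on this event, so that $\KL(\nu\|\mu)=8$.
Apply Lemma~\ref{lem:move} with $(A,B)=(2,4)$ and $\beta=P$. The law $\gamma$ of
$(X_\lambda,O)$ satisfies $\KL(\gamma\|P)\le8/5+4=5.6$.

Consider the event $H=\{\ip{u}{h}\ge z-\delta/2\}$. Under the coupling,
$\ip{u}{X_1-\bar x}\ge z$ and $X_2-g(O)$ has the law of $W$. By \eqref{eq:h},
$\gamma(H)\ge1-\delta$. Under $P$ we have $\ip{u}{h}=U+4W_u$. Since $U$ has density at most
$1$,
\[
 P(H)\le\Prob[U\ge z-\delta]+\delta\le3\delta .
\]
Data processing now gives
$\KL(\gamma\|P)\ge(1-\delta)\ln\frac1{3\delta}-\ln2>6$, a contradiction.

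\emph{Step 3: $\Gamma_W(\infty)\ge e^{-16}d_\pi/32$.}
Take $(T_1,T_2)$ independent of $(X,O)$, condition on this pair, and put $u=T_1-T_2$. Let
$v$ be a median of $W_u$. Set $T=T_1$ if $W_u>v$ and $T=T_2$ if $W_u<v$, and break ties at
random so that each choice has probability $1/2$. Unconditionally, $T\sim\pi$. Since $W$ is
centered, the conditional value of $\E\ip{T}{W}$ is $\frac12\E|W_u-v|$. Centering also gives
$|v|\le\E|W_u-v|$, so this value is at least $\frac14\E|W_u|$. Apply Step~2 and average over
$(T_1,T_2)$.

Steps 1 and 3 prove the lemma, since $67\cdot32=2144$.

\section{Proof of Theorem~\ref{thm:strong}}\label{app:strong}

We first prove that, for every finitely supported $\pi$,
\begin{equation}\label{eq:dual}
 \Gamma_X(\infty)\le C_0\,\Gamma_W(\infty).
\end{equation}

\emph{Case 1: $M$ is $\rho$-zCDP.}
For $j\ge6$, Lemma~\ref{lem:halve} with $r=2^j$ gives
\[
 \Gamma_X(2^j)-\Gamma_X(2^{j-1})\le4\big[\Gamma_W(2^{j-1})-\Gamma_W(2^{j-4})\big]
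 +e^{-2^j/10}\big[\Gamma_X(\infty)+4\Gamma_W(\infty)\big].
\]
Sum over $j\ge6$. Each dyadic increment of $\Gamma_W$ is counted at most three times, and
$\sum_{j\ge6}e^{-2^j/10}<1/500$. Therefore
\[
 \Gamma_X(\infty)-\Gamma_X(32)\le12\,\Gamma_W(\infty)
 +\tfrac1{500}\big[\Gamma_X(\infty)+4\Gamma_W(\infty)\big].
\]
With Lemma~\ref{lem:base}, this gives \eqref{eq:dual} for $C_0=2\cdot10^{10}$.

\emph{Case 2: $M$ is private at all scales.}
Now $(A,B)=(1,0)$ and $\lambda=1/3$. Define $\bar\Gamma_X$ and $\bar\Gamma_W$ as in
Definition~\ref{def:profile}, but bound only the $\pi$-average of the relative entropies,
that is, the mutual information with $T$. The values for large $r$ are unchanged. Repeat
Appendix~\ref{app:halve} with $\eta=0$. In place of \eqref{eq:info}, we have
\[
 I(T;S)\le\sum_t\pi(t)\,\KL(q_t\|P)\le\frac r3+\frac r8\le\frac r2 .
\]
Steps 1 and 3 of that appendix then give, for every $r>0$,
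\[
 \bar\Gamma_X(r)+2\bar\Gamma_W(r/16)\le\bar\Gamma_X(r/2)+2\bar\Gamma_W(r/2).
\]
As $r\to0$, the admissible conditional laws of $X$ tend to $\mu$ in total variation,
uniformly, by Pinsker's inequality. Their densities with respect to $\mu$ are at most
$\max_t1/\pi(t)$, so $\bar\Gamma_X(r)\to0$. Summing over $r=2^j$ for all integers $j$ gives
\eqref{eq:dual} with $C_0=6$.

\emph{From \eqref{eq:dual} to the convex order.}
Let $f(w)=\max_t\{\ip{t}{w}+c_t\}$, where $t$ ranges over a finite set. Let $T$ be a
maximizer at $w=(X-\bar x)/C_0$, and let $\pi$ be its law. Then
\[
 \E f\Big(\frac{X-\bar x}{C_0}\Big)\le\frac{\Gamma_X(\infty)}{C_0}+\E c_T
 \le\Gamma_W(\infty)+\E c_T\le\E f(W).
\]
The last step holds because $\ip{T}{W}+c_T\le f(W)$ under every coupling. Every convex
$f:\R^m\to\R$ is an increasing limit of such maxima, so monotone convergence completes the
proof.

\section{Proof of Theorem~\ref{thm:box}}\label{app:box}

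By scaling, take $\sigma=1$. We work in one coordinate, with interval $I=[a,b]$ of length
$\ell$.

\emph{Part 1.}
Privacy follows from Lemma~\ref{lem:trunc}, since R\'enyi divergences add over independent
coordinates. Let $\zeta(y)=\int_I\phi(x-y)\,dx$ and $\zeta^*=\max\zeta=2\Phi(\ell/2)-1$.
For $x\in I$ we have $\zeta(x)\ge\zeta^*/2$. With a uniform input, the joint density of input
and output under $M_B$ is therefore
\[
 \frac{\phi(x'-x)}{\ell\,\zeta(x)}\le\frac{2\phi(x'-x)}{\ell\,\zeta^*},\qquad x,x'\in I .
\]
Under $M_R$, it is
\[
 \frac1\ell\int_\R\frac{\phi(y-x)\phi(y-x')}{\zeta(y)}\,dy
 \ge\frac{e^{-(x'-x)^2/4}}{\sqrt{4\pi}\,\ell\,\zeta^*}
 \ge\frac{\phi(x'-x)}{\sqrt2\,\ell\,\zeta^*}.
\]
Both errors are centered, by the symmetry of $I$, and both have independent coordinates.
Lemma~\ref{lem:density} gives $(M_B(X)-X)/(2\sqrt2)\preceq M_R(X)-X$. By
Theorem~\ref{thm:main}, Part~1 holds with $C=8\sqrt2\,C_0$.

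\emph{Part 2.}
Let $I'=[a-12,b+12]$, and let $e(\theta)$ be the mean of $N_{I'}(\theta,12)$. This is a
strictly increasing function. For $\theta\in I'$, the unconditioned normal law gives $I'$
mass at least $\Phi(2)-\frac12>0.477$. The conditioned density is then at most $1/12$, so
its variance is at least $12$, and $e'(\theta)=\mathrm{Var}/144\ge1/12$. On either side of
$\theta$, the mean distance from $\theta$ is at most the half-normal mean
$12\sqrt{2/\pi}$. Hence $|e(\theta)-\theta|\le12$ on $I'$.

It follows that each $x\in I$ equals $e(\theta(x))$ for a unique $\theta(x)\in I'$, and that
$x\mapsto\theta(x)$ is $12$-Lipschitz. So $M_C$ is well defined and unbiased, and
Lemma~\ref{lem:trunc} with $\kappa=12$ shows that it is private at all scales.

Now assume $\ell\ge1$. Let $V_x$ be the error of $M_C$ on input $x$. Since
$|V_x|\le\ell+12\le13\ell$, the variable $V_x/26$ lies in $[-\ell/2,\ell/2]$. Put
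$s=(x-\theta(x))/12\in[-1,1]$. Because $(s+13v/6)^2\ge v^2-1$, the density of $V_x/26$ at
$v$ is at most
\[
 \frac{13}{6}\cdot\frac{\phi(s+13v/6)}{0.477}\le8\,\phi(v).
\]
On the same interval, the error of $M_B$ with a uniform input has density at least
$(1-|v|/\ell)\phi(v)\ge\phi(v)/2$. Lemma~\ref{lem:density} with $K=16$ now gives, for every
$x\in D$ and for $X$ uniform on $D$,
\[
 \frac{M_C(x)-x}{416}\ \preceq\ M_B(X)-X .
\]
Combine this with Part~1, and bound the average loss of $M$ by its worst-case loss. This
proves Part~2 with $C=416\cdot8\sqrt2\,C_0$. The same constant serves in Part~1, because a
loss is nondecreasing along rays from the origin.

\end{document}
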